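\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cN}{\mathcal{N}}

\begin{document}
\title{Sparse Estimation of Unbounded Density Ratio\\ When No Observation Is Clean}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study sparse density ratio estimation when each cell of both datasets is contaminated independently with probability $\eps<1$, so that in high dimensions no observation is clean. Neither distribution is modeled, and their ratio may be unbounded. We show that the cost of contamination depends on the order of the interactions in the log-ratio, and that pairwise interactions are the critical case. Suppose that $k$ of the $d$ coefficients are non-zero. For sub-Gaussian main effects, the clean-data rate $\sqrt{k\log d/n}$ holds for every $\eps<1$. For pairwise interactions, this rate holds when $\eps$ is small and is unattainable when $\eps$ is close to one. Under heavy contamination, identifying coefficients of size $k^{-1/2}$ takes $k^{\Theta(\log(1/(1-\eps)))}\log d$ observations, and a polynomial-time estimator attains this order. For three-way interactions, no polynomial in $k$ suffices at any fixed $\eps>0$. Corresponding bounds hold for the fraction of undetected outliers that can be tolerated.
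\end{abstract}

\section{Introduction}

The ratio of two densities is often much simpler than either density, and density ratio estimation (DRE) takes advantage of this \cite{sugiyama}. A leading application is the comparison of two Markov networks. A sparse log-linear ratio with pairwise features tells us which edges have changed, however complicated the networks themselves may be \cite{liu}.

A few outliers can ruin such an estimate. Following the idea of strong robustness \cite{fe}, Nagumo and Fujisawa \cite{nf24} introduced Weighted DRE, which suppresses outliers in both datasets by a weight function. They later proved its sparse consistency for unbounded ratios \cite{nf25}. If $k$ of $d$ coefficients are non-zero, their theorem requires on the order of $k^3\log d$ clean observations. It also requires $k^{3/2}\eps\nu_0$ to be small, where $\eps$ is the contamination ratio and $\nu_0$ bounds the weighted values of the outliers. The ratio $\eps$ itself may be large.

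This guarantee relies on a supply of clean observations. In high dimensions, however, heavy contamination arises naturally from errors in individual cells \cite{alqallaf}. If each of $m$ cells is contaminated independently with probability $\eps$, a row is clean with probability $(1-\eps)^m$. This is below $10^{-19}$ for $m=200$ and $\eps=0.2$. A weight function that rejects the contaminated rows then rejects the whole dataset. We ask whether strong robustness survives in this situation.

Earlier work gives partial answers. For Gaussian graphical models, it suffices to estimate the covariances pair by pair \cite{katayama,lohtan}, but this relies on a model for the distribution itself. Givens, Liu and Reeve \cite{givens} treat DRE with missing cells under the assumption that the coordinates are independent. The closest results concern predictors that are linear in the cells. Goel, Kane and Klivans \cite{gkk} learn Ising models with missing cells by factorizing an exponential loss over the coordinates, at a cost exponential in the $\ell_1$ norm of the parameter. Ray Choudhury et al.\ \cite{rc} give upper and lower bounds, matching up to constants in the exponent, for logistic regression with missing covariates and an unknown covariate distribution.

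There are two obstacles to treating changes in networks. First, a ratio with interactions does not factorize over the cells. Second, the ratio is unbounded. Even for binary data, $k$ coefficients of size $k^{-1/2}$ have $\ell_1$ norm $\sqrt k$, so a bound exponential in this norm is superpolynomial in $k$.

This study shows that both obstacles can be overcome for pairwise interactions, at every $\eps<1$. The clean-data rate is attained below a constant contamination level. Under heavy contamination, the required sample size is still polynomial in $k$, but its degree is of order $\log(1/(1-\eps))$, and no estimator does better. For three-way interactions, any fixed positive contamination level makes the required sample size superpolynomial. The lower bounds also limit strong robustness itself: even with infinitely many observations, the bias need not be proportional to the fraction of undetected outliers. To our knowledge, the results on interactions are new even when all outlying cells are detected, which is the case of data missing completely at random.

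Our estimator deletes further cells at random and extrapolates back to complete data, in the manner of simulation-extrapolation \cite{simex}. The main new step in the upper bound is an expansion of the weighted estimating equation that converges geometrically although the ratio is unbounded. Optimization uses hard thresholding with robust gradient estimates, as in \cite{jtk,llc}. The lower bounds use the duality between moment matching and polynomial approximation \cite{lns}. Here the moments of two distributions must be matched while their ratio remains exactly log-linear. Polynomial sample complexity under erasures, with a transition away from the parametric rate, is known for the different problem of population recovery \cite{ms,psw}.

Section \ref{s:dre} describes the estimator. Section \ref{s:main} states the assumptions and the main theorems. Section \ref{s:proof} derives the theorems from five lemmas, which are proved in the appendices.

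\section{Density Ratio Estimation}\label{s:dre}

\subsection{Weighted Density Ratio Estimation}

Let $p^*$ and $q^*$ be positive densities with respect to a common measure on $\mathbb R^m$, and suppose that
\[
r^*(x)=p^*(x)/q^*(x)=C^*\exp(\theta^{*T}h(x)),\qquad \theta^*\in\mathbb R^d .
\]
Each feature $h_a$ depends on a known set $I_a$ of at most $t$ cells. We call $t$ the interaction order. For a centering vector $\hat\mu$, let $\phi=(1,h-\hat\mu)$, indexed by $0,\dots,d$, and put $I_0=\emptyset$ and $f_\beta=\beta^T\phi$. Then $f^*:=\log r^*$ equals $f_{\beta^*}$ for a vector $\beta^*$ whose last $d$ entries are $\theta^*$.

Weighted DRE is based on the objective $\E_{q^*}[e^{f_\beta}w]-\E_{p^*}[f_\beta w]$, whose gradient vanishes at $\beta^*$ for any weight function $w$ with the necessary integrability. We let the weight depend on the current ratio. For a function $F$ on $\mathbb R$, define
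\begin{equation}\label{e:G}
G_F(\beta)=\tfrac12\E_{q^*}[F(f_\beta)\phi]-\tfrac12\E_{p^*}[F(-f_\beta)\phi].
\end{equation}
The choice $F(u)=\sigma(u)=1/(1+e^{-u})$ corresponds to the weight $1/(1+r)$ of logistic regression. The choice $F(u)=e^{u/2}$ corresponds to the weight $r^{-1/2}$ of the geometric bridge \cite{mw}. We write $G_\sigma$ and $G_{\exp}$ for these two cases.

\subsection{Density Ratio Estimation without Clean Observations}\label{s:est}

We apply weights to cells. Given $w_j:\mathbb R\to[0,1]$, a value $x_j$ in column $j$ is retained with probability $w_j(x_j)$ and is otherwise replaced by the symbol ``?''. We call the result a screened row.

The expectations in \eqref{e:G} cannot be estimated by sample averages, because $f_\beta$ is rarely computable from a screened row. Suppose, however, that $F$ is a polynomial. Keep each cell with probability $u$, and set every feature with a missing cell to zero. The resulting expectation of $F(f_\beta)\phi_a$ is a polynomial in $u$. We can estimate it at every $u\le1-\eps$ by deleting additional cells, and then extrapolate to $u=1$.

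Extrapolation can increase the variance exponentially in the degree of $F$, so we need polynomials that approximate the weight rapidly. Far from $\beta^*$, we use one fixed polynomial approximation of $\sigma$. Near $\beta^*$, we use a series for $e^{u/2}$ and extrapolate each term separately. Appendix \ref{a:stat} gives the details. With the resulting estimate $\hat G$, computed from fresh rows at each step, we start from zero and iterate
\begin{equation}\label{e:update}
\beta^+=\Pi\,\mathcal T_s(\beta-\hat G/\lambda_+).
\end{equation}
Here $\mathcal T_s$ keeps the $s$ entries of largest magnitude, and $\Pi$ is the projection onto the Euclidean ball of radius $B_1$. The values of $s$, $B_1$ and $\lambda_+$ are specified in Section \ref{s:upper}. The estimator $\hat\theta$ consists of the last $d$ entries of the final iterate.

\section{Non-asymptotic Analysis under Cellwise Contamination}\label{s:main}

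\subsection{Problem Setting}

We observe two independent datasets, each with $n$ i.i.d.\ rows. A row originates from a clean vector $X$, drawn from $p^*$ or $q^*$, and a mask $R\in\{0,1\}^m$ independent of $X$. The entries of $R$ are independent, with
\[
P(R_j=1)=\rho:=1-\eps .
\]
Cells with $R_j=0$ are overwritten by outliers, which may depend arbitrarily on $(X,R)$. Let $\tilde X$ be the screened row. Let $X^\circ$ be the ideal screened row, which equals $X_j$ where $R_j=1$ and ``?'' elsewhere.

We take $\eps$ to be known. Known ratios that differ between columns or datasets can be equalized by deleting further cells at random.

\medskip
\textit{Notation.} Let $M=(p^*+q^*)/2$, $\mu=\E_Mh$ and $\|Z\|_{L^\gamma}=(\E_M|Z|^\gamma)^{1/\gamma}$. The active set is $S=\{a:\theta^*_a\ne0\}$, and $\Lambda=\log(2/\rho)$. We assume $d\ge2$. The positive constants $c$ and $C$ may change from line to line. They depend only on $t$ and on the constants $B,K,\alpha,\lambda$ introduced below. A constant $C_\eps$ may also depend on $\eps$.

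\subsection{Assumption for Robustness}

\begin{assumption}[Screening Assumption]\label{A1}
In both datasets, $P(\tilde X_j\neq X_j^\circ)\le\nu$ for every $j$.
\end{assumption}

If inlying cells have weight one and outlying cells have weight at most $\nu_0$, we can take $\nu=\eps\nu_0$. This is the analogue of the product in \cite{nf25}. The assumption also allows inliers to be discarded by mistake, $\eps$ to be slightly misspecified, and a small fraction of entire rows to be replaced by arbitrary outliers. Each of these adds its probability to $\nu$.

\subsection{Assumptions for Sparse Estimation}

\begin{assumption}[Sparsity Assumption]\label{A2}
$|S|\le k$ and $\|\theta^*\|_2\le B$.
\end{assumption}

\begin{assumption}[Tail Assumption]\label{A3}
$\|\mu\|_\infty\le K$, and for some $\alpha\ge0$,
\[
\|v^T(h-\mu)\|_{L^\gamma}\le K\gamma^\alpha\|v\|_2\qquad(v\in\mathbb R^d,\ \gamma\ge1).
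\]
\end{assumption}

\begin{assumption}[Dependency Assumption]\label{A4}
$\operatorname{Var}_M(v^Th)\ge\lambda\|v\|_2^2$ for all $v\in\mathbb R^d$, where $\lambda>0$.
\end{assumption}

The upper bounds use Assumptions \ref{A3} and \ref{A4} only for vectors with $O(k)$ non-zero entries. No incoherence condition is needed.

Polynomials of degree $t$ in Gaussian variables or independent signs have tail exponent $\alpha=t/2$. Thus $\alpha=1/2$ corresponds to main effects and $\alpha=1$ to pairwise interactions. For example, take the features $x_ix_j$, $i\le j$, and two centered Gaussian distributions whose covariance eigenvalues are bounded above and below. The assumptions hold with $\alpha=1$ if the difference of the precision matrices is sparse and has bounded Frobenius norm. The precision matrices may be dense, and $r^*$ may have infinite variance under $q^*$.

\subsection{Main Theorems}

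\begin{theorem}[Upper Bound]\label{T1}
Suppose that Assumptions \ref{A1}--\ref{A4} hold with $\alpha\le1$, and let $\eta,\delta\in(0,1/2]$. For suitable constants $C$, $C_\eps$ and $\eps_0>0$, define
\[
\Psi=\begin{cases}
C_\eps\,\eta^{-2}&\text{(a) if }\alpha<1\text{ and }\eps<1,\\
C\,\eta^{-2}&\text{(b) if }\alpha=1\text{ and }\eps\le\eps_0,\\
\eta^{-C\Lambda}&\text{(c) if }\alpha=1\text{ and }\eps_0<\eps<1.
\end{cases}
\]
Here $\eps_0$ depends only on $(t,B,K,\lambda)$. If
\[
n\ge\Psi\,k\log(d/\delta)\qquad\text{and}\qquad\nu\le(\Psi k^2)^{-1},
\]
then the estimator of Section \ref{s:est} satisfies $\|\hat\theta-\theta^*\|_2\le\eta$ with probability at least $1-\delta$. If also $\min_{a\in S}|\theta_a^*|>2\eta$, then $\{a:|\hat\theta_a|>\eta\}=S$ on the same event. The estimator uses $\operatorname{poly}(n,d,m)$ arithmetic operations and feature evaluations.
\end{theorem}

The tuning depends on $k,\eps,\eta,\delta$ and the constants in the assumptions. When $\nu=0$, cases (a) and (b) give the error $O(\sqrt{k\log d/n})$. This is the rate obtained in \cite{nf25} from $n$ clean rows. Case (c) gives the error $(k\log d/n+k^2\nu)^{c/\Lambda}$ once this quantity is small.

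The next theorem shows that this loss in the exponent cannot be avoided. Take $x\in\{-1,1\}^m$, and let the features be all products of between one and $t$ distinct coordinates. Let $\mathcal M_t(k,\eta)$ be the set of pairs $(p^*,q^*)$ that satisfy Assumptions \ref{A2}--\ref{A4} with
\[
B=2,\qquad K=3,\qquad\alpha=t/2,\qquad\lambda=1/2,
\]
and whose non-zero coefficients have magnitude at least $\min\{\eta,k^{-1/2}\}$.

\begin{theorem}[Lower Bound]\label{T2}
Let $t\in\{2,3\}$, $a_2=1$ and $a_3=15/14$. There are absolute constants $c,C>0$ with the following property. Let $0<\eps<1$, $0<\eta\le c$ and $m\ge k\ge C\log^{13}(1/\eta)$, and put
\[
\Phi=\exp\{c\log(1/\rho)\log^{a_t}(1/\eta)\}.
\]
Suppose that either
\begin{itemize}
\item[(i)] $\nu=0$ and $n\le\frac14\Phi\log m$, or
\item[(ii)] $\nu\ge1/\Phi$ and $n$ is arbitrary.
\end{itemize}
Then, for every estimator $\hat\theta$, there are a pair in $\mathcal M_t(k,\eta)$ and a contamination satisfying Assumption \ref{A1} for which $\|\hat\theta-\theta^*\|_2\ge\eta/2$ with probability at least $1/2$. The same statement holds for every set estimator $\hat S$ and the event $\hat S\ne S$.
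\end{theorem}

To compare the theorems, consider the class $\mathcal M_t(k,k^{-1/2})$. The order $k^{-1/2}$ is the largest that $k$ coefficients can share under Assumption \ref{A2}. Let $n_t$ be the smallest $n$ for which some estimator recovers $S$ with probability at least $3/4$ throughout this class when $\nu=0$. Let $\nu_t$ be the supremum of the values of $\nu$ for which such recovery is possible with some $n$.

\begin{corollary}\label{C1}
Let $m\ge k\ge k_0$, where $k_0$ is an absolute constant.
\begin{enumerate}
\item \emph{Main effects.} For every $\eps<1$, we have $n_1\le C_\eps k^2\log d$ and $\nu_1\ge(C_\eps k^3)^{-1}$.
\item \emph{Pairwise interactions.} For $\eps\le\eps_0$, we have $n_2\le Ck^2\log d$ and $\nu_2\ge(Ck^3)^{-1}$. For $1/2\le\eps<1$,
\[
k^{c\Lambda}\log d\le n_2\le k^{C\Lambda}\log d,\qquad k^{-C\Lambda}\le\nu_2\le k^{-c\Lambda}.
\]
\item \emph{Three-way interactions.} For $0<\eps<1$, put $A=c\log(1/\rho)(\log k)^{1/14}$. Then $n_3\ge ck^{A}\log d$ and $\nu_3\le k^{-A}$.
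\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorem \ref{T1} with $\eta=k^{-1/2}/3$ and Theorem \ref{T2} with $\eta=k^{-1/2}$. Note that $\log d\le t\log m$, and that $\log(1/\rho)\ge\Lambda/2$ when $\eps\ge1/2$.
\end{proof}

In \cite{nf25}, the powers of $k$ in the sample size and in the robustness condition are $3$ and $3/2$ at every contamination level. Under cellwise contamination, both powers must grow like $\log(1/(1-\eps))$ for pairwise interactions, and no finite power works for three-way interactions. Contamination is the cause of this failure. When $\eps=0$, the iteration \eqref{e:update} can use $G_\sigma$ directly at every step. Its analysis then needs only fourth moments and gives the clean-data rate for every $t$.

\section{Proof Outline of Main Theorems}\label{s:proof}

\subsection{Upper Bound}\label{s:upper}

Throughout this subsection, the assumptions of Theorem \ref{T1} hold. Let $s\ge k+1$, and call a vector \emph{sparse} if it has at most $3s$ non-zero entries. Put
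\[
B_1=4KB+2B+1,\quad K_1=K+2,\quad\lambda_1=\frac{\min\{\lambda,1\}}3,\quad r_1=\frac1{2eK_1},\quad r_0=\frac{r_1}8 .
\]

\begin{lemma}\label{L1}
Suppose that $\|\hat\mu-\mu\|_\infty\le(3s)^{-1/2}$. Then $\|\beta^*\|_2\le B_1$, and every sparse $v$ satisfies
\begin{equation}\label{e:mom}
\|f_v\|_{L^\gamma}\le K_1\gamma^\alpha\|v\|_2\quad(\gamma\ge1),\qquad\E_Mf_v^2\ge\lambda_1\|v\|_2^2 .
\end{equation}
Moreover,
\begin{equation}\label{e:expmom}
\E_Me^{|f_v|}\le2\qquad\text{if $v$ is sparse and }\|v\|_2\le r_1 .
\end{equation}
\end{lemma}

In the next two lemmas, $\hat\mu$ is fixed and satisfies the condition of Lemma \ref{L1}. The vector $\beta$ is fixed, has at most $s$ non-zero entries, and satisfies $\|\beta\|_2\le B_1$ and $\|\beta-\beta^*\|_2\le\xi$. We set $G=G_\sigma(\beta)$ if $\xi>r_0$, and $G=G_{\exp}(\beta)$ otherwise.

\begin{lemma}\label{L2}
There are constants $0<\lambda_-<\lambda_+$ such that the following holds with $\chi=\lambda_-/\lambda_+$ and $s=\lceil(1+16\chi^{-2})(k+1)\rceil$. If $|v^T(\hat G-G)|\le\lambda_-\xi/4$ for every sparse unit vector $v$, then the update \eqref{e:update} satisfies $\|\beta^+-\beta^*\|_2\le(1-\chi/2)\xi$.
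\end{lemma}

A \emph{pair} of rows consists of one row from each dataset. The following lemma is the main step.

\begin{lemma}\label{L3}
Let $\xi\ge\eta$. There is a randomized statistic $Z=(Z_0,\dots,Z_d)$ of one ideal pair such that
\[
|v^T(\E Z-G)|\le\lambda_-\xi/8\quad\text{for every sparse unit }v,\qquad\max_a\E Z_a^2\le V .
\]
Here $V$ equals $C_\eps$, $C$ and $\eta^{-C\Lambda}$ in cases (a), (b) and (c), respectively. Each $Z_a$ reads a fixed set of at most $t(s+1)$ cells in each row and takes $\operatorname{poly}(k,\log(1/\eta))$ operations to compute.
\end{lemma}

\begin{lemma}\label{L4}
Let $Z$ be a real statistic of a pair that reads a fixed set of at most $D$ cells in each row. Suppose that on an ideal pair it has mean $z$ and second moment at most $V$. Let $b=\lceil8V/\tau^2\rceil$, and assume that $16Db\nu\le1$. Form $\lceil8\log(1/\delta')\rceil$ averages of $Z$, each over $b$ fresh screened pairs. Then their median is within $\tau$ of $z$ with probability at least $1-\delta'$.
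\end{lemma}

\begin{proof}[Proof of Theorem \ref{T1}]
Take $s\le Ck$ from Lemma \ref{L2}. By enlarging the constants, we may assume $V\ge\max\{1,5K^2\rho^{-t}\}$.

We first estimate $\mu$. The average of $\rho^{-|I_a|}h_a(X)\prod_{j\in I_a}R_j$ over the two rows of an ideal pair has mean $\mu_a$ and second moment at most $5K^2\rho^{-t}$. By Lemma \ref{L4}, we obtain $\|\hat\mu-\mu\|_\infty\le(3s)^{-1/2}$ with probability at least $1-\delta/2$ from $CkV\log(d/\delta)$ pairs. Condition on such a value of $\hat\mu$.

Let $\eta_j=B_1(1-\chi/2)^j$, and let $J$ be the first index with $\eta_J\le\eta$. We show by induction that the $j$th iterate is within $\eta_j$ of $\beta^*$. This holds for $j=0$ by Lemma \ref{L1}. At step $j<J$, condition on the earlier rows and take the statistic of Lemma \ref{L3} with $\xi=\eta_j$. Estimate each coordinate of its mean by Lemma \ref{L4}, with
\[
\tau=\frac{\lambda_-\eta_j}{8\sqrt{3s}},\qquad\delta'=\frac{2^{j-J-1}\delta}{d+1}.
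\]
If all coordinates succeed, the sampling error in each sparse unit direction is at most $\lambda_-\eta_j/8$. The bias satisfies the same bound, so Lemma \ref{L2} completes the induction step. The failure probabilities of all steps sum to at most $\delta/2$.

The block size $b$ at step $j$ is at most $CkV\eta_j^{-2}$. Since $\eta_j^{-2}\le\eta^{-2}(1-\chi/2)^{2(J-1-j)}$, the total number of pairs used is at most
\[
C\sum_{j<J}kV\eta_j^{-2}\{\log(d/\delta)+J-j\}\le CkV\eta^{-2}\log(d/\delta).
\]
All conditions on $\nu$ in Lemma \ref{L4} hold if $Ck^2V\eta^{-2}\nu\le1$. Hence we can take $\Psi=CV\eta^{-2}$. In case (c), this is at most $\eta^{-C\Lambda}$ with a larger $C$, because $\eta\le1/2$ and $\Lambda\ge\log2$. The claims about the active set and the running time follow directly.
\end{proof}

\subsection{Lower Bound}\label{s:lower}

In this subsection, densities and expectations refer to the uniform distribution on $\{-1,1\}^m$, and all constants are absolute. Take $t$ disjoint blocks $U_1,\dots,U_t$ of $b$ coordinates each, and put
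\[
y_i=b^{-1/2}\sum_{j\in U_i}x_j,\qquad f=y_1\cdots y_t .
\]
The function $f$ has $b^t$ coefficients, each equal to $b^{-t/2}$. The following lemma limits how well the identity $A_-=e^fA_+$ can be satisfied by polynomials.

\begin{lemma}\label{L5}
Let $t\in\{2,3\}$, let $\ell\ge1$ be an integer, and let $b\ge C\ell^4$. Put $\Gamma_\ell=\exp(C\ell^{1/a_t})$. For all polynomials $A_+$ and $A_-$ in $(y_1,\dots,y_t)$ of degree at most $\ell$ in each variable,
\[
\E[|A_+|\sigma(f)]\le\Gamma_\ell\,\E|A_+\sigma(f)-A_-\sigma(-f)| .
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{T2}]
Set $b=\lfloor(k-1)^{1/t}\rfloor$ and $\ell=\lfloor c_0\log^{a_t}(1/\eta)\rfloor$. Choose $c_0$ small, then $c\le c_0/2$ small and $C$ large. Since $12a_t<13$, the hypotheses then give
\[
\ell\ge1,\qquad b\ge C'\ell^4,\qquad1+\Gamma_\ell\le\frac1{4\eta},\qquad m-tb\ge m/2\ge32,
\]
where $C'$ is the constant of Lemma \ref{L5}.

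\medskip
\textit{Moment matching.} By Lemma \ref{L5}, the map
\[
A_+\sigma(f)-A_-\sigma(-f)\longmapsto\E[A_+\sigma(f)]
\]
is a well-defined linear functional of norm at most $\Gamma_\ell$ on a subspace of the $L^1$ functions of $y$. The Hahn--Banach theorem gives a function $g(y)$ with $|g|\le\Gamma_\ell$ that represents it. Thus
\begin{equation}\label{e:match}
\E[g\,\sigma(-f)A]=0,\qquad\E[(1-g)\sigma(f)A]=0
\end{equation}
for every polynomial $A(y)$ of degree at most $\ell$ in each variable.

The conditional expectation, given $y_i$, of a product of $j$ distinct coordinates in $U_i$ is a normalized elementary symmetric polynomial of degree $j$. On the cube, this is a polynomial of degree $j$ in $y_i$. Hence \eqref{e:match} also holds when $A$ is any product of at most $\ell$ block coordinates.

\medskip
\textit{The hypotheses.} Let $p_0=2\sigma(f)$ and $q_0=2\sigma(-f)$. These are densities, because $f$ has a symmetric distribution. For each coordinate $i$ outside the blocks, define
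\[
q_i=q_0\{1+(e^{-\eta x_i}-1)g\},\qquad
p_i=e^{f+\eta x_i}q_i=p_0\{1+(e^{\eta x_i}-1)(1-g)\}.
\]
The ratios $p_i/p_0$ and $q_i/q_0$ lie in $[1/2,3/2]$. By \eqref{e:match} and the independence of $x_i$ from the blocks, the differences $p_i-p_0$ and $q_i-q_0$ have no Fourier coefficient of degree at most $\ell$. In particular, they have mean zero, so $p_i$ and $q_i$ are densities.

All these pairs, including $(p_0,q_0)$, belong to $\mathcal M_t(k,\eta)$. Indeed, their log-ratios $f$ and $f+\eta x_i$ have at most $k$ coefficients, of the required size and with norm at most $2$. The pooled density $M$ lies in $[1/2,3/2]$, and the features are centered and orthonormal under the uniform distribution. This gives Assumption \ref{A4} with $\lambda=1/2$. By (F5) in Appendix \ref{a:facts}, $\|v^Th\|_{L^\gamma}\le\frac32\gamma^{t/2}\|v\|_2$. Centering at most doubles this bound, which gives Assumption \ref{A3} with $K=3$.

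\medskip
\textit{The screened distributions.} Let every outlying cell take the value $100$, so that screening can be perfect. Write $P_i^\circ$ and $Q_i^\circ$ for the distributions of the ideal rows. Given the mask, the density of the retained cells is the conditional expectation of the original density. A Fourier coefficient of degree $j$ survives this operation with probability $\rho^j$. By the Cauchy--Schwarz inequality and Parseval's identity,
\[
\|P_i^\circ-P_0^\circ\|_1\le\rho^{(\ell+1)/2}\{\E(p_i-p_0)^2\}^{1/2}\le\rho^{(\ell+1)/2}\le1/\Phi .
\]
The likelihood ratio of $P_i^\circ$ to $P_0^\circ$ still lies in $[1/2,3/2]$. Therefore
\[
\mathrm{KL}(P_i^\circ\|P_0^\circ)\le\chi^2(P_i^\circ\|P_0^\circ)\le\tfrac12\|P_i^\circ-P_0^\circ\|_1\le\frac1{2\Phi}.
\]
The same bounds hold for $Q_i^\circ$.

\medskip
\textit{Case (i).} Choose $i$ uniformly among the coordinates outside the blocks. Its mutual information with the data is at most $n/\Phi$. By Fano's inequality, any estimate of $i$ is wrong with probability at least
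\[
1-\frac{\frac14\log m+\log2}{\log(m/2)}\ge\frac12 .
\]
Both the set $S$ and any estimate of $\theta^*$ with error below $\eta/2$ determine $i$.

\medskip
\textit{Case (ii).} Fix one $i$, and put $\nu'=1/\Phi\le\nu$. The measure $(1-\nu')\max\{P_i^\circ,P_0^\circ\}$ has mass at most $(1-\nu')(1+\nu')\le1$, so some probability distribution dominates it. This distribution can be obtained from either $P_i^\circ$ or $P_0^\circ$ by replacing a row with an outlier with probability $\nu'$. The same holds for the other dataset. The data therefore have the same distribution under two hypotheses whose active sets differ and whose parameters are at distance $\eta$.
\end{proof}

\section{Conclusion}

Sparse consistency for an unbounded density ratio does not require clean observations. For changes in pairwise networks, it is attainable in polynomial time at every cellwise contamination level. Under heavy contamination, the degree of the required sample size in $k$ is of order $\log(1/(1-\eps))$. For three-way interactions, polynomial sample size is impossible under the corresponding assumptions.

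Our bounds determine the pairwise exponent up to a constant factor. They do not locate the exact contamination level at which the clean-data rate is lost, and the dependence on $\nu$ in cases (a) and (b) has not been optimized. A matching upper bound for three-way interactions also remains open.

\appendix

\section{Notations and Classical Results}\label{a:facts}

Let $T_N$ be the Chebyshev polynomial of degree $N$. It satisfies $T_N(y)\le(2y)^N$ for $y\ge1$, and $T_N(1+2y)\le e^{2N\sqrt y}$ for $y\ge0$. In (F1) and (F2), $A$ is a polynomial of degree at most $N$, and $\mathcal J$ is an interval of length $L$.

\begin{itemize}
\item[(F1)] (Chebyshev; \cite{rivlin}) At distance at most $D$ from $\mathcal J$, we have $|A|\le T_N(1+2D/L)\sup_{\mathcal J}|A|$.
\item[(F2)] (Markov; \cite{rivlin}) $\sup_{\mathcal J}|A'|\le2N^2L^{-1}\sup_{\mathcal J}|A|$.
\item[(F3)] (\cite{szego}) The Laguerre polynomials $L_\ell(y)=\sum_{j\le\ell}\binom\ell j(-y)^j/j!$ satisfy $|L_\ell(y)|\le e^{y/2}$ for $y\ge0$. For $|z|<1$ and real $y$, we have $(1-z)\sum_\ell z^\ell L_\ell(y)=e^{-yz/(1-z)}$.
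\item[(F4)] (Bernstein; \cite[Section 1]{lubinsky}) For every bounded continuous $F_0$ on $\mathbb R$ and all $\kappa,\tau>0$, some polynomial $F$ satisfies $|F(u)-F_0(u)|\le\tau e^{\kappa|u|}$ on $\mathbb R$.
\item[(F5)] (Hypercontractivity; \cite[Chapter 9]{od}) A polynomial $Z$ of degree at most $t$ in independent uniform signs satisfies $(\E|Z|^\gamma)^{1/\gamma}\le\gamma^{t/2}(\E Z^2)^{1/2}$ for $\gamma\ge1$.
\item[(F6)] (\cite[Chapter 10]{mws}) For $0<j<b$, we have $2^{-b}\binom bj\ge(2b)^{-1/2}e^{-b\,\mathrm{kl}(j/b)}$. Here $\mathrm{kl}(u)\le(2u-1)^2$ is the Kullback--Leibler divergence of Bernoulli$(u)$ from Bernoulli$(1/2)$.
\end{itemize}
We repeatedly use the identities $p^*=2\sigma(f^*)M$ and $q^*=2\sigma(-f^*)M$.

\section{Proofs of Lemmas \ref{L1}, \ref{L2} and \ref{L4}}

\subsection{Proof of Lemma \ref{L1}}

Let $\bar f=\E_Mf^*$. The standard deviation of $f^*$ under $M$ is at most $2KB$, so $|f^*-\bar f|\le4KB$ with probability at least $3/4$. Since $\E_M\sigma(\pm f^*)=1/2$, we get $\frac34\sigma(|\bar f|-4KB)\le\frac12$, and hence $|\bar f|\le4KB+1$. The intercept is $\beta_0^*=\bar f+\theta^{*T}(\hat\mu-\mu)$, and its second term has magnitude at most $B$. Thus $\|\beta^*\|_2\le B_1$.

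For sparse $v=(v_0,v')$, write $f_v=v_0+u+v'^T(h-\mu)$, where $u=v'^T(\mu-\hat\mu)$ satisfies $|u|\le\|v'\|_2$. The first bound in \eqref{e:mom} follows from the triangle inequality. The second follows from
\[
\E_Mf_v^2\ge(v_0+u)^2+\lambda\|v'\|_2^2,\qquad\|v\|_2^2\le2(v_0+u)^2+3\|v'\|_2^2 .
\]
Finally, $\alpha\le1$ and $j^j\le e^jj!$ give $\E_Me^{|f_v|}\le\sum_{j\ge0}(eK_1\|v\|_2)^j$, which proves \eqref{e:expmom}. \qed

\subsection{Proof of Lemma \ref{L2}}

Write $f=f_\beta$. Direct calculation gives
\[
G_\sigma(\beta)=\E_M[\{\sigma(f)-\sigma(f^*)\}\phi],\qquad
G_{\exp}(\beta)=\E_M\Big[\frac{\sinh((f-f^*)/2)}{\cosh(f^*/2)}\,\phi\Big].
\]
In both cases, $G=\mathcal H(\beta-\beta^*)$ with $\mathcal H=\E_M[\omega\phi\phi^T]$ for a function $\omega\ge\frac14e^{-|f|-|f^*|}$. In the first case $\omega\le1/4$. In the second case $\omega\le\frac12e^{|f-f^*|/2}$ and $\xi\le r_1$. So $\E_M\omega^2\le1$ in both cases, by \eqref{e:expmom}.

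For a sparse unit vector $v$, it follows that $v^T\mathcal Hv\le\|f_v\|_{L^4}^2\le16K_1^2=:\lambda_+$. The event $|f|+|f^*|>\tau$ has probability at most $2K_1B_1/\tau$. Choose the constant $\tau$ so that $16K_1^2(2K_1B_1/\tau)^{1/2}\le\lambda_1/2$. By the Cauchy--Schwarz inequality, this event contributes at most $\lambda_1/2$ to $\E_Mf_v^2$. Hence $v^T\mathcal Hv\ge\lambda_1e^{-\tau}/8=:\lambda_-$. Neither $\lambda_+$ nor $\lambda_-$ depends on $s$.

Let $y=\beta-\hat G/\lambda_+$. Let $I$ be the index set kept by $\mathcal T_s$, let $S_*=\operatorname{supp}\beta^*$, and let $A=I\cup S_*\cup\operatorname{supp}\beta$. Since $|A|\le3s$, the eigenvalues of $\mathcal H_{AA}$ lie in $[\lambda_-,\lambda_+]$. Therefore
\[
\|(y-\beta^*)_A\|_2\le(1-\chi)\xi+\chi\xi/4 .
\]
If $S_*\setminus I$ is non-empty, then $I\setminus S_*$ has at least $s-k-1$ elements, and each entry of $y$ on it is at least as large in magnitude as each entry on $S_*\setminus I$. Hence
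\[
\|y_{S_*\setminus I}\|_2^2\le\frac{k+1}{s-k-1}\|y_{I\setminus S_*}\|_2^2\le\frac{\chi^2}{16}\|(y-\beta^*)_A\|_2^2 .
\]
Now $\mathcal T_s(y)-\beta^*=(y-\beta^*)_{I\cup S_*}-y_{S_*\setminus I}$, and $\Pi$ does not increase the distance to $\beta^*$. Thus
\[
\|\beta^+-\beta^*\|_2\le(1+\chi/4)(1-3\chi/4)\xi\le(1-\chi/2)\xi .
\]
This proves the lemma. \qed

\subsection{Proof of Lemma \ref{L4}}

By Chebyshev's inequality, an average over $b$ ideal pairs is farther than $\tau$ from $z$ with probability at most $1/8$. By Assumption \ref{A1}, the screened average differs from the ideal one with probability at most $2Db\nu\le1/8$. The averages are independent, so Hoeffding's inequality bounds the probability that at least half of $N$ averages fail by $e^{-N/8}$. \qed

\section{Proof of Lemma \ref{L3}}\label{a:stat}

\subsection{Notations}

Put $\kappa=r_1/(4B_1)$. Throughout, $\beta'$ denotes a vector with at most $s$ non-zero entries and $\|\beta'\|_2\le B_1$. For a function $F$, define
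\[
\cN_F(\beta')^2=\sup_v\big\{\E_{q^*}[F(f_{\beta'})^2f_v^2]+\E_{p^*}[F(-f_{\beta'})^2f_v^2]\big\},
\]
where the supremum is over sparse unit vectors. Since $p^*,q^*\le2M$, H\"older's inequality gives, for every such $v$,
\begin{equation}\label{e:N}
|v^TG_F(\beta')|\le\cN_F(\beta')\le C\max_\pm\|F(\pm f_{\beta'})\|_{L^4}.
\end{equation}
For a mask $O\in\{0,1\}^m$, let $\beta^O_a=\beta_a\prod_{j\in I_a}O_j$. The vector $\beta^O$ is an admissible value of $\beta'$.

\subsection{Extrapolation}

Let $F$ be a polynomial of degree at most $\ell$, and put $N=t(\ell+1)$. Fix $u_*\in[0,\rho)$ and a set $H\subseteq\bigcup_{a:\beta_a\ne0}I_a$ of cells. Let $O(u)$ be a mask that equals one on $H$ and has independent Bernoulli$(u)$ entries elsewhere. We construct an unbiased estimator $Z^F$ of $G_F(\beta)$ such that
\begin{equation}\label{e:extra}
\{\E(Z_a^F)^2\}^{1/2}\le\rho^{-|H|/2}\,T_N\Big(1+\frac{2\eps}{\rho-u_*}\Big)\sup_{u_*\le u\le\rho}\big\{\E\,\cN_F(\beta^{O(u)})^2\big\}^{1/2}.
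\end{equation}

For a fixed clean row, the function
\[
U(O)=F(f_{\beta^O})\,\phi_a\prod_{j\in I_a}O_j
\]
is a polynomial of degree at most $N$ in $O$. Hence $u\mapsto\E U(O(u))$ is a polynomial of degree at most $N$, and its value at one is $F(f_\beta)\phi_a$. Let $u_0,\dots,u_N$ be the extremal points of $T_N$, mapped affinely to $[u_*,\rho]$. Let $c_0,\dots,c_N$ be the values at one of the corresponding Lagrange basis polynomials. Their signs alternate in the same way as the values of $T_N$ at the nodes. Interpolating $T_N$ therefore gives
\[
\sum_i|c_i|=T_N\big(1+2\eps/(\rho-u_*)\big).
\]

Given an ideal row, obtain $O^{(i)}$ from $R$ by keeping each retained cell outside $H$ independently with probability $u_i/\rho$. The quantity
\[
\rho^{-|H|}\Big(\prod_{j\in H}R_j\Big)\sum_ic_iU(O^{(i)})
\]
is computable from the row and reads at most $t(s+1)$ cells. Conditionally on $X$ and on the retention of $H$, the mask $O^{(i)}$ has the distribution of $O(u_i)$. So the quantity has conditional mean $F(f_\beta)\phi_a$ given $X$.

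Compute this quantity for the row from $q^*$, and compute its analogue with $F(-\,\cdot)$ for the row from $p^*$. Let $Z_a^F$ be half the difference. Minkowski's inequality gives \eqref{e:extra}. With $H=\emptyset$ and $u_*=0$, it implies
\begin{equation}\label{e:extra0}
\{\E(Z_a^F)^2\}^{1/2}\le(4/\rho)^{t(\ell+1)}\sup_{\beta'}\cN_F(\beta').
\end{equation}

\subsection{The Case $\xi>r_0$}

By (F4), choose a polynomial $F$ with $|F(u)-\sigma(u)|\le\tau e^{\kappa|u|}$. Since $4\kappa B_1=r_1$, the bounds \eqref{e:expmom} and \eqref{e:N} show that the bias of $Z^F$ in any sparse unit direction is at most $C\tau$. Fix $\tau$ so that this is at most $\lambda_-r_0/8$. Then $F$ depends only on the constants in the assumptions. By \eqref{e:mom}, \eqref{e:N} and \eqref{e:extra0}, the statistic $Z=Z^F$ satisfies $\E Z_a^2\le C\rho^{-C}$. This is sufficient in all three cases.

\subsection{The Case $\xi\le r_0$ and $\alpha<1$}

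Write $e^{u/2}=\sum_\ell D_\ell(u)$ with $D_\ell(u)=(u/2)^\ell/\ell!$. By \eqref{e:mom} and \eqref{e:N}, we have $\cN_{D_\ell}(\beta')\le(C\ell^{\alpha-1})^\ell$ for $\ell\ge1$. Define
\begin{equation}\label{e:Z}
Z=\sum_{\ell\le\ell_*}Z^{D_\ell},\qquad\ell_*=\lceil C\log(1/\eta)\rceil,
\end{equation}
with $H=\emptyset$ and $u_*=0$ in each term. The bias is at most $C2^{-\ell_*}\le\lambda_-\eta/8$. The series $\sum_{\ell\ge1}(4/\rho)^{t(\ell+1)}(C\ell^{\alpha-1})^\ell$ converges for every $\rho>0$, so \eqref{e:extra0} gives $\E Z_a^2\le C_\eps$. This proves case (a).

\subsection{The Case $\xi\le r_0$ and $\alpha=1$}

The Taylor series may now diverge in mean square, so we use a Laguerre series. Put
\[
z=\frac1{1+2\kappa},\qquad z'=\frac{1+\kappa}{1+3\kappa},\qquad\zeta=\frac z{z'},\qquad D_\ell(u)=(1-z)z^\ell L_\ell(-\kappa u).
\]
Then $z<\zeta<1$, and $\sum_\ell D_\ell(u)=e^{u/2}$ by (F3). With $u_+=\max\{u,0\}$, we claim that
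\begin{equation}\label{e:lag}
|D_\ell(u)|\le2\zeta^\ell\exp(u_+/2+\kappa|u|/2).
\end{equation}
For $u\le0$, this follows from the inequality in (F3). For $u>0$, all the values $L_\ell(-\kappa u)$ are positive. The generating function at $z'$ then gives $(1-z')z'^\ell L_\ell(-\kappa u)\le e^{(1+\kappa)u/2}$. The claim follows because $(1-z)/(1-z')\le2$.

Near $\beta^*$, the growth in \eqref{e:lag} is cancelled by the density ratio itself, since $q^*\le2e^{-f^*_+}M$. Indeed,
\[
\E_{q^*}[D_\ell(f_{\beta'})^2f_v^2]\le8\zeta^{2\ell}\,\E_M\big[e^{|f_{\beta'}-f^*|}\,e^{\kappa|f_{\beta'}|}\,f_v^2\big],
\]
and the same bound holds for $\E_{p^*}[D_\ell(-f_{\beta'})^2f_v^2]$. Apply H\"older's inequality with exponents $4,4,2$, followed by \eqref{e:mom} and \eqref{e:expmom}. This gives
\begin{equation}\label{e:near}
\cN_{D_\ell}(\beta')\le C\zeta^\ell\qquad\text{if }\|\beta'-\beta^*\|_2\le2r_0 .
\end{equation}
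For general $\beta'$, we have $\|f_{\beta'}^j\|_{L^4}/j!\le(4eK_1B_1)^j$, and $4eK_1B_1\kappa=1/2$. The explicit formula in (F3) and \eqref{e:N} therefore give
\begin{equation}\label{e:far}
\cN_{D_\ell}(\beta')\le C2^\ell .
\end{equation}
Define $Z$ by \eqref{e:Z} with these polynomials. By \eqref{e:near}, its bias is at most $C\zeta^{\ell_*}\le\lambda_-\eta/8$, whichever $H$ and $u_*$ are used in each term. It remains to choose them.

\medskip
\textit{Case (c).} Take $H=\emptyset$ and $u_*=0$. By \eqref{e:extra0} and \eqref{e:far},
\[
(\E Z_a^2)^{1/2}\le C\sum_{\ell\le\ell_*}2^\ell(4/\rho)^{t(\ell+1)}\le(2/\rho)^{C\ell_*}\le\eta^{-C\Lambda}.
\]

\textit{Case (b).} We keep $\beta^O$ close to $\beta$ by requiring the most influential cells to be retained. Let $\omega_j=\sum_{a:j\in I_a}\beta_a^2$, so that $\sum_j\omega_j\le tB_1^2$. Define the constants $\iota$ and $\tau$ by
\[
\iota=\frac{r_0^2}{4tB_1^2},\qquad e^{-r_0^2/(2\tau)}=(\zeta/2)^2,
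\]
and assume $\eps\le\iota/2$. For the $\ell$th term, take $u_*=1-\iota$ and $H=\{j:\ell\omega_j>\tau\}$. Then $|H|\le tB_1^2\ell/\tau$.

For $O=O(u)$ with $u\ge u_*$, we have
\[
\|\beta^O-\beta\|_2^2\le W:=\sum_{j\notin H}\omega_j(1-O_j).
\]
Since $e^y-1\le2y$ on $[0,1]$, independence gives $\E e^{\ell W/\tau}\le\exp(2\iota tB_1^2\ell/\tau)$. Hence
\[
P(W>r_0^2)\le e^{-\ell r_0^2/(2\tau)}=(\zeta/2)^{2\ell}.
\]
We use \eqref{e:near} when $W\le r_0^2$ and \eqref{e:far} otherwise, and obtain $\E\,\cN_{D_\ell}(\beta^O)^2\le C\zeta^{2\ell}$. The other two factors in \eqref{e:extra} have product at most
\[
\exp\big\{\eps|H|+2t(\ell+1)\sqrt{2\eps/\iota}\big\}\le e^{C\sqrt\eps(\ell+1)}.
\]
Choose $\eps_0\le\iota/2$ so that $e^{C\sqrt{\eps_0}}\le\zeta^{-1/2}$. For $\eps\le\eps_0$, we conclude that $(\E Z_a^2)^{1/2}\le C\sum_\ell\zeta^{\ell/2}\le C$.

In every case, $Z_a$ is a sum of $O(\ell_*^2)$ evaluations of polynomials of degree $O(\ell_*)$, which gives the stated running time. \qed

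\section{Proof of Lemma \ref{L5}}

Put $\Delta=\E|A_+\sigma(f)-A_-\sigma(-f)|$. The variables $y_i$ are independent and take values in a lattice with spacing $2/\sqrt b$. By (F6), a lattice point $y$ with $|y|<\sqrt b$ has probability at least $(2b)^{-1/2}e^{-y^2}$. Hence every interval $\mathcal J\subseteq[-D,D]$ with $D<\sqrt b$ and length $|\mathcal J|\ge4/\sqrt b$ satisfies
\begin{equation}\label{e:mass}
P(y_i\in\mathcal J)\ge|\mathcal J|\,e^{-D^2}/6 .
\end{equation}
The condition $b\ge C\ell^4$ ensures that \eqref{e:mass} applies to all the intervals below.

\subsection{A Bound for Both Orders}

We show that, for an absolute constant $C_1\ge1$,
\begin{equation}\label{e:step1}
\E|A_+|+\E|A_-|\le e^{C_1\ell}\Delta .
\end{equation}
This proves the lemma for $t=2$.

Let $D=4\sqrt\ell$, and let $N$ be the larger of the suprema of $|A_+|$ and $|A_-|$ on $[-2D,2D]^t$. The substitution $y_1\mapsto-y_1$ exchanges the roles of the two polynomials, so we may assume that $A_+$ attains $N$. Applying (F1) in each variable gives
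\[
\sup_{[D,2D]^t}|A_+|\ge e^{-2\sqrt3\,t\ell}N\ge e^{-11\ell}N .
\]
By (F2), $|A_+|$ is at least half of this supremum on a subcube of $[D,2D]^t$ with side $D/(12\ell^2)$. On that subcube $f\ge16\ell$, so
\[
|A_+\sigma(f)-A_-\sigma(-f)|\ge\big(\tfrac14e^{-11\ell}-e^{-16\ell}\big)N\ge\tfrac18e^{-11\ell}N .
\]
The subcube has probability at least $e^{-C\ell}$ by \eqref{e:mass}. Therefore $N\le e^{C\ell}\Delta$.

On the other hand, (F1) gives $|A_\pm(y)|\le N\prod_i\max\{1,(|y_i|/D)^\ell\}$ for all $y$. By (F5), $\E(|y_i|/D)^\ell\le1$. Hence $\E|A_\pm|\le8N$, and \eqref{e:step1} follows.

\subsection{Improvement for Three-way Interactions}

Let $t=3$, $\tau=C_1\ell$ and $a=\tau^{1/3}$. By \eqref{e:step1},
\begin{equation}\label{e:tails}
\begin{aligned}
\E[|A_+|;\,f\ge\tau]&\le2\Delta+2e^{-\tau}\E|A_-|\le4\Delta,\\
\E[|A_+|\sigma(f);\,f<-\tau]&\le e^{-\tau}\E|A_+|\le\Delta .
\end{aligned}
\end{equation}
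It remains to pass from the region $f\ge\tau$ to the region $f\ge-\tau$. The distance to be crossed is of order $\ell^{1/3}$, which is small compared with $\sqrt\ell$.

Let $A$ be a univariate polynomial of degree at most $\ell$. Put $L=\ell^{7/15}$ and $N'=\sup_{[a,a+L]}|A|$. By (F1),
\[
\sup_{[-a,a]}|A|\le e^{2\ell\sqrt{2a/L}}N' .
\]
By (F2), $|A|\ge N'/2$ on a subinterval of $[a,a+L]$ of length $L/(4\ell^2)$. So \eqref{e:mass} gives
\[
\E[|A(y_i)|;\,y_i\ge a]\ge\frac{N'L}{48\ell^2}\,e^{-(a+L)^2}.
\]
Both $\ell\sqrt{a/L}$ and $(a+L)^2$ are $O(\ell^{14/15})$. Consequently,
\begin{equation}\label{e:one}
\E[|A(y_i)|;\,y_i\ge-a]\le\Gamma'\,\E[|A(y_i)|;\,y_i\ge a],\qquad\Gamma'=\exp(C\ell^{14/15}).
\end{equation}

For each sign vector $v\in\{-1,1\}^3$ with $v_1v_2v_3=1$, define
\[
\mathcal O_v^+=\{v_iy_i\ge a\text{ for all }i\},\qquad\mathcal O_v^-=\{v_iy_i\ge-a\text{ for all }i\}.
\]
The four sets $\mathcal O_v^+$ are disjoint subsets of $\{f\ge\tau\}$. The four sets $\mathcal O_v^-$ cover $\{f\ge-\tau\}$. To see this, take a point with $f\ge-\tau$. If all $|y_i|>a$, then $f>\tau$, and we let $v$ be the sign vector of $y$. Otherwise some $|y_i|\le a$. We then match the signs of the other two coordinates and choose $v_i$ to make the product positive.

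By independence and symmetry, we can apply \eqref{e:one} to each variable in turn. This gives $\E[|A_+|;\mathcal O_v^-]\le\Gamma'^3\,\E[|A_+|;\mathcal O_v^+]$. Summing over $v$ and using \eqref{e:tails}, we obtain
\[
\E[|A_+|\sigma(f)]\le(1+4\Gamma'^3)\Delta\le\exp(C\ell^{14/15})\,\Delta .
\]
This proves the lemma for $t=3$. \qed

\end{document}
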